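# Inexact Broyden method with superlinear convergence at nondifferentiable solutions of constrained nonsmooth equations

Claude

*Autonomous unpublished manuscript*

We construct a method of Broyden type for Lipschitz equations with convex constraints which converges Q-superlinearly without differentiability at the solution. Each iteration uses one function value, at a feasible point, and a rank-one update. The initial matrix is arbitrary. We assume that the directional derivative at each solution is nondegenerate and approximates the function at a prescribed, arbitrarily slow, rate. One choice of this rate covers all BD-regular piecewise $C^2$ or semialgebraic equations. With random restarts, the method converges globally with probability one when the constraint set is compact, has interior points and contains a solution. For the two classes just named, a local multipoint version has Q-order greater than one. We also prove that some a priori rate is necessary for every method with one function value per iteration.

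*Keywords:* nonsmooth equation, Broyden method, inexact Newton method, superlinear convergence, constrained system

*Mathematics Subject Classification:* 65H10, 90C53, 49J52

## 1 Introduction

We look for a point $x\in\Omega$ such that
$$F(x)=0, \tag{1}$$
where $\Omega\subset R^n$ is closed and convex, and $F$, with values in $R^n$, is Lipschitz continuous on a neighbourhood of $\Omega$. Only the values of $F$ on $\Omega$ are available.

For smooth $F$ the standard tool is the method of Broyden [2]. It solves $B_ks_k=-F(x_k)$, evaluates $F$ at $x_{k+1}=x_k+s_k$ and corrects $B_k$ by a matrix of rank one. Broyden, Dennis and Moré [3] proved local Q-superlinear convergence, that is, $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. Lin, Ye and Zhang [12] obtained explicit bounds of the form $(C/k)^{k/2}$.

Newton's method remains superlinear for regular semismooth equations, see Qi and Sun [20]. Martínez and Qi [14] proved the same for the inexact Newton method of Dembo, Eisenstat and Steihaug [6]. Śmietański [22] proposed an inexact quasi-Newton framework for the constrained problem (1), based on backtracking and on feasible steps with
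$$\|V_ks_k+F(x_k)\|\le\theta\|F(x_k)\|.$$
The matrix $V_k$ in [22] is still a generalized Jacobian. Moreover, the fixed $\theta$ used there does not ensure a superlinear rate, as $F(x)=x$, $s_k=-x_k/2$, $\theta=1/2$ shows. We ask whether the aim of [22] can be reached with secant matrices.

The superlinear convergence theorems for secant matrices of Ip and Kyparisis [11], Qi [19], and Themelis and Patrinos [24] require differentiability at the solution. Sun and Han [23] and Mannel and Rund [13] avoid this requirement by using a known decomposition of $F$ and updating only its smooth part. Potra, Qi and Sun [17] treat one equation, and certain composite systems, by secant methods. Their one-step superlinear results use additional function values. We know of no earlier method which has a Q-superlinear rate at a general kink with one function value per iteration and no structural information. The classical method does not (Example 1).

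Our approach uses inexactness to keep the iterates away from the kinks. Let $H=F'(x^*;\cdot)$. By Rademacher's theorem, $H$ is differentiable at almost every $v$. In a narrow cone around the ray $x^*+tv$, the function $F$ then behaves like a differentiable one. We therefore aim each step at the residual $t_{k+1}u$ instead of zero, where $u=H(v)$ is fixed and $t_{k+1}/t_k\to0$. The method does not need to know $x^*$, $v$ or $H$.

The results are the following.

- Suppose that, at each solution, $F(x^*+h)=H(h)+O(\omega(\|h\|)\|h\|)$ for a given gauge $\omega$, that $H$ vanishes only at $0$, and that $H(\Omega-x^*)$ has positive measure. If $\Omega$ is compact, has interior points and contains a solution, then the restarted method converges Q-superlinearly with probability one (Theorem 5).
- The local estimates do not depend on $n$. They extend to bi-Lipschitz equations in Hilbert space with a nonlinear part of Hilbert–Schmidt type (Theorem 6).
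- If $\omega$ is a known power and $H$ is $C^2$ and nonsingular near the chosen direction, a multipoint version has every local Q-order below a number $1+(1+o(1))\frac{\ln n}{n}$ (Theorem 7).
- Without a prescribed $\omega$, no method with one function value per iteration is almost surely Q-superlinear on all BD-regular piecewise $C^1$ equations, even for $n=1$ (Theorem 8).

Several ingredients are known. Following a path by quasi-Newton steps was studied by Georg [7], convergence inside starlike domains by Griewank [9], and random sampling of points of differentiability by Burke, Lewis and Overton [4]. The regularized update comes from adaptive control [8]. The Frobenius norm estimate for it follows [3] and [10].

We recall some definitions. The B-differential $\partial_BF(x)$ consists of the limits of Jacobians $JF(x_i)$ at points of differentiability $x_i\to x$. Its convex hull is Clarke's generalized Jacobian $\partial F(x)$. The function $F$ is BD-regular at $x$ if all matrices in $\partial_BF(x)$ are nonsingular. In that case the inverses of the matrices in $\partial_BF(y)$ are uniformly bounded for $y$ near $x$ [18]. As in [22], $F$ satisfies *assumption A with degree $1+\gamma$* at $x^*$ if
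$$F(y)-F(x^*)=V(y-x^*)+O(\|y-x^*\|^{1+\gamma})\quad\text{for all }V\in\partial_BF(y).$$
Plain assumption A has the remainder $o(\|y-x^*\|)$.

A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,1/4]$ with $\omega(0+)=0$ and $\omega(2t)\le2\omega(t)$. The default choice is
$$\omega_0(t)=\tfrac14\exp\left(-\frac{a}{\ln(e+a)}\right),\qquad a=\max\{0,\ln(1/t)\}.$$
It satisfies $t^\gamma=O(\omega_0(t))$ as $t\to0$ for every $\gamma>0$.

Section 2 contains the model algorithm, the main algorithm and their convergence theory. Section 3 gives the multipoint version. Examples and the impossibility theorem are in section 4, and section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or the induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ has base 2. The Lebesgue measure of a set $S$ is $|S|$, and $N(x,r)$ is a closed ball.

## 2 Algorithm and its properties

We first describe one run of the method. The main algorithm will only add a rule for starting it.

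**Algorithm 1. (Model algorithm)**
Fix a gauge $\omega$, a number $\alpha\in(0,1/2)$ and a matrix $B_0$. The input consists of points $x_{-1},x_0\in\Omega$, a vector $u$ and a number $t_0>0$. We write
$$r_k=F(x_k)-t_ku,\qquad \rho_k=\eta_kt_k,\qquad \ell_k=\log\frac1{\delta_k},\qquad P_k=\log\frac{\eta_k}{\delta_k}.$$
Put $t_{-1}=2t_0$, $\theta_{-1}=1/2$, $M_0=1$ and
$$\delta_{-1}=\delta_0=\sqrt{\omega(t_{-1})},\qquad \eta_{-1}=\eta_0=\max\{\delta_0,\ \|r_{-1}\|/t_{-1},\ \|r_0\|/t_0\}.$$
For $k=0,1,\dots$ perform the following steps.

**Step 1.** If $P_k>\ell_k/2$, the algorithm breaks down. Otherwise set
$$\theta_k=\min\{1/2,\ \ell_k^{-\alpha}+2^{-\ell_k/P_k}\},\qquad t_{k+1}=\theta_kt_k,\qquad \sigma_k=\frac{t_k-t_{k+1}}{t_{k-1}-t_k},$$
where $2^{-\ell_k/0}=0$. Extrapolate:
$$\bar x_k=x_k+\sigma_k(x_k-x_{k-1}),\qquad \bar r_k=r_k+\sigma_k(r_k-r_{k-1}). \tag{2}$$

**Step 2.** Find $s_k$ and $\lambda_k\in[0,1]$ such that
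$$B_ks_k=-\lambda_k\bar r_k,\qquad \|s_k\|\le M_k\rho_k,\quad\text{with equality if }\lambda_k<1.$$
Set $x_{k+1}=\bar x_k+s_k$. If $x_{k+1}\notin\Omega$, the algorithm breaks down.

**Step 3.** Evaluate $F(x_{k+1})$ and set
$$y_k=r_{k+1}-\bar r_k,\qquad m_k=y_k-B_ks_k,\qquad B_k'=B_k+\frac{m_ks_k^T}{\|s_k\|^2+\rho_k^2}.$$
Let $B_{k+1}=B_k'$ if $\|B_k'-B_0\|_F\le\ell_k^{1/4}$, and $B_{k+1}=B_0$ otherwise.

**Step 4.** If $\lambda_k<1$ and $\|m_k\|\le\rho_k$, call the iteration *enlarging* and set $M_{k+1}=\min\{2M_k,\ell_k\}$. Otherwise set $M_{k+1}=M_k$. Finally, set
$$\delta_{k+1}=\max\{\delta_k/2,\ \sqrt{\omega(t_{k+1})}\},\qquad \eta_{k+1}=\max\{\delta_{k+1},\ \eta_k/4,\ \|r_{k+1}\|/t_{k+1}\}.$$

**Remarks:** (i) Step 2 is always solvable. If $B_k$ is nonsingular, we shorten $-B_k^{-1}\bar r_k$ when necessary. Otherwise we take $\lambda_k=0$ and a null vector of $B_k$, selected by a fixed Borel rule. With an updated QR factorization, an iteration costs $O(n^2)$ operations.

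(ii) For $\lambda_k=1$ the linear model predicts $F(x_{k+1})=t_{k+1}u$. Thus $\theta_k$ is the forcing term of an inexact Newton step whose residual has a prescribed direction. The number $\eta_k$ measures the relative deviation from this direction. When it is large compared with $\delta_k$, Step 1 increases the forcing term.

A bar denotes the operation (2) for any sequence. In particular, $\bar t_k=t_{k+1}$. The definitions give
$$\omega(t_k)\le\delta_k^2,\quad \delta_k\le\eta_k,\quad \|r_k\|\le\rho_k,\quad \delta_k\le\delta_{k-1}\le2\delta_k,\quad \eta_{k-1}\le4\eta_k.$$
They also give $1\le M_k\le\ell_k$, $M_k\le M_{k+1}$ and $\theta_k\ge\ell_k^{-\alpha}/2$. The test in Step 1 is passed exactly when $\eta_k\le\sqrt{\delta_k}$. In an infinite run, $t_k\to0$ and $\delta_k\to0$.

Since $\sigma_k\le2\theta_{k-1}\le1$, we have $\sigma_k\rho_{k-1}\le8\rho_k$. Hence, for any sequence $(z_j)$,
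$$\|z_j\|\le c\rho_j\ \text{ for } j=k-1,k\quad\Longrightarrow\quad\|\bar z_k\|\le10c\rho_k. \tag{3}$$

We call $(v,u,A)$ a *regular ray* at $x^*$ if $v\ne0$, $\|A^{-1}\|\le\beta$ and
$$\|F(x^*+tv+d)-tu-Ad\|\le\mu(\|d\|/t)\|d\|+K\omega(t)t \tag{4}$$
whenever $0<t\le\bar\varepsilon$ and $\|d\|\le\bar\varepsilon t$. Here $\mu$ is nondecreasing and $\mu(0+)=0$. We may and do assume that $\beta\ge1$ and $\mu(\bar\varepsilon)\le1/(2\beta)$. We refer to $\beta,K,\bar\varepsilon,\mu,\omega,\alpha$ as the *data*. The ray is *feasible* if all the points in (4) belong to $\Omega$.

In the next three statements such a ray is given, and Algorithm 1 is run with its vector $u$. Put
$$d_k=x_k-x^*-t_kv,\qquad e_k=r_k-Ad_k,$$
and call the index $k$ *close* if $\|d_k\|\le\bar\varepsilon t_k$. Since $\bar t_k=t_{k+1}$,
$$d_{k+1}=\bar d_k+s_k,\qquad y_k=As_k+w_k,\quad\text{where } w_k=e_{k+1}-\bar e_k. \tag{5}$$

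**Lemma 1** *There is $\zeta_1>0$, depending only on the data, with the following property. Let $k_0-1$ and $k_0$ be close and let $\delta_{k_0}\le\zeta_1$. Then every later point produced in Step 2 has a close index. In every completed iteration $k\ge k_0$,*
$$\|d_k\|\le4\beta\rho_k,\qquad \|w_k\|\le\nu_k(\rho_k+\|s_k\|),$$
*where*
$$\nu_k=80\beta\mu(\xi_k)+21K\delta_k,\qquad \xi_k=2(40\beta+\ell_k)\ell_k^\alpha\sqrt{\delta_k}.$$
*If this iteration is enlarging, then $M_{k+1}=2M_k\le48\beta$.*

**Proof.** Both $\xi_k$ and $\nu_k$ are functions of $\delta_k$ which tend to zero with it. Choose $\zeta_1$ so that, for $k\ge k_0$,
$$t_{k-1}\le\bar\varepsilon,\quad 2K\delta_k\le1,\quad \xi_k\le\bar\varepsilon,\quad \nu_k\le1/(2\beta),\quad \ell_k\ge48\beta.$$
For an iterate with a close index $j\ge k_0-1$, (4) gives $\|e_j\|\le\|d_j\|/(2\beta)+\rho_j$. Together with $\|d_j\|\le\beta(\rho_j+\|e_j\|)$, this yields $\|d_j\|\le4\beta\rho_j$.

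Suppose that $k-1$ and $k$ are close and that the test in Step 1 is passed. By (3) and (5),
$$\|d_{k+1}\|\le40\beta\rho_k+\|s_k\|\le(40\beta+\ell_k)\sqrt{\delta_k}\,t_k\le\xi_kt_{k+1}.$$
Thus $k+1$ is close, and induction proves the first assertion.

For $j=k-1,k$ we have $\|d_j\|/t_j\le16\beta\eta_k\le\xi_k$. Hence (4) gives
$$\|e_j\|\le(4\beta\mu(\xi_k)+2K\delta_k)\rho_j,\qquad \|e_{k+1}\|\le\mu(\xi_k)(40\beta\rho_k+\|s_k\|)+K\delta_k\rho_k.$$
The bound for $w_k$ follows from (3).

In an enlarging iteration, the identity $As_k=B_ks_k+m_k-w_k$ implies
$$\|s_k\|\le\beta\big(10\rho_k+\rho_k+\nu_k(\rho_k+\|s_k\|)\big)\le12\beta\rho_k+\|s_k\|/2.$$
So $M_k=\|s_k\|/\rho_k\le24\beta$, and $2M_k\le\ell_k$. ■

The next lemma is the main estimate. It does not require $B_k$ to approach $A$, or the errors $\nu_k$ to be summable.

**Lemma 2** *Let $\varepsilon\in(0,1)$, $\Gamma\ge\|B_0-A\|_F$ and $\bar M\ge48\beta$. There is $\zeta_2\in(0,\zeta_1]$, depending only on these numbers and the data, with the following property. If $k_0-1$ and $k_0$ are close, $\delta_{k_0}\le\zeta_2$ and $M_{k_0}\le\bar M$, then*
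$$P_k\le\varepsilon\ell_k+\max\{0,\ P_{k_0}-(k-k_0)/2\}$$
*for every $k\ge k_0$ at which $P_k$ is defined.*

**Proof.** Below, $C$ denotes constants depending only on $\bar M$, and $C_\varepsilon$ may also depend on $\varepsilon$. By Lemma 1, $M_k\le\bar M$, and at most $\log\bar M$ iterations $k\ge k_0$ are enlarging.

Put $E_k=B_k-A$ and $D_k=\|s_k\|^2+\rho_k^2\le2\bar M^2\rho_k^2$. Since $E_ks_k=w_k-m_k$,
$$
\begin{aligned}
\|B_k'-A\|_F^2&=\|E_k\|_F^2+\frac{2\langle w_k-m_k,m_k\rangle}{D_k}+\frac{\|m_k\|^2\|s_k\|^2}{D_k^2}\\
&\le\|E_k\|_F^2+\frac{2\|w_k\|^2-\|m_k\|^2/2}{D_k}
\le\|E_k\|_F^2+4\nu_k^2-\frac{\|m_k\|^2}{4\bar M^2\rho_k^2}.
\end{aligned}
$$
Take $\zeta_2$ so small that $\ell_{k_0}^{1/4}\ge2\Gamma$. A reset in Step 3 then occurs only if $\|B_k'-A\|_F>\Gamma$. So in both cases $\|E_{k+1}\|_F\le\|B_k'-A\|_F$. Also $\|E_k\|_F\le2\ell_k^{1/4}$.

Let $b_k=1$ in enlarging iterations and $b_k=\|m_k\|/\rho_k$ in the others. Summation gives
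$$\sum_{i=j}^{k-1}b_i^2\le C\Big(\sqrt{\ell_j}+\sum_{i=j}^{k-1}\nu_i^2\Big),\qquad k_0\le j\le k. \tag{6}$$

We have $r_{k+1}=(1-\lambda_k)\bar r_k+m_k$ and $\|\bar r_k\|\le10\rho_k$. If the iteration is not enlarging, then $\lambda_k=1$ or $\|m_k\|>\rho_k$. Hence $\|r_{k+1}\|\le11b_k\rho_k$ in all cases, and Step 4 yields
$$P_{k+1}\le\max\big\{0,\ P_k+\log\max\{1/2,\ 22b_k/\theta_k\}\big\}.$$
We use this in two ways. First, (6) gives $b_k^2\le C\sqrt{\ell_k}$, so
$$P_{k+1}\le P_k+C\log(2\ell_k). \tag{7}$$
Second, $\log\max\{1,z\}\le z^2$ gives
$$P_{k+1}\le\max\{0,\ P_k-1+44^2b_k^2/\theta_k^2\}. \tag{8}$$

Fix $k$ with $P_k>\varepsilon\ell_k/2$, since otherwise there is nothing to prove. Let $j\ge k_0$ be the smallest index such that $P_i>\varepsilon\ell_i/2$ for all $j\le i\le k$. For these indices $P_i>0$ and $\theta_i\ge2^{-2/\varepsilon}$. If $\zeta_2$ is small enough, (8) and (6) give
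$$P_k\le P_j-(k-j)+C_\varepsilon\Big(\sqrt{\ell_k}+\sum_{i=j}^{k-1}\nu_i^2\Big)\le P_j-\frac{k-j}{2}+C_\varepsilon\sqrt{\ell_k}.$$
If $j>k_0$, then (7) gives $P_j\le\varepsilon\ell_k/2+C\log(2\ell_k)$. In both cases $j=k_0$ and $j>k_0$, the assertion follows once $\zeta_2$ is so small that $C_\varepsilon\sqrt\ell+C\log(2\ell)\le\varepsilon\ell/2$ for all $\ell\ge\ell_{k_0}$. ■

**Theorem 3** *Let $(v,u,A)$ be a regular ray at $x^*$.*

*(a) Suppose that the ray is feasible. There is $\hat t>0$, depending only on the data and on a bound for $\|B_0-A\|_F$, such that the following holds. If $t_0\le\hat t$, $\eta_0\le2\delta_0$ and the indices $-1,0$ are close, then Algorithm 1 does not break down and all indices are close.*

*(b) If the run is infinite and all large indices are close, then $(x_k-x^*)/t_k\to v$, and $x_k\to x^*$ Q-superlinearly.*

*(c) If in (b) we also have $\omega=O(\omega_0)$ and $\mu(\tau)=O(\tau^\kappa)$ for some $\kappa>0$, then*
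$$\|x_{k+1}-x^*\|=O(k^{-\alpha})\,\|x_k-x^*\|. \tag{9}$$

**Proof.** (a) For small $\hat t$ we have $P_0\le1\le\ell_0/4$. Lemma 2 with $k_0=0$, $\bar M=48\beta$ and $\varepsilon=1/4$ gives $P_k\le\ell_k/2$, so Step 1 never fails. By Lemma 1 all indices are close, so Step 2 never fails either.

(b) Lemma 1, applied from a large index, shows that $(M_k)$ is bounded and $\|d_k\|/t_k\le4\beta\sqrt{\delta_k}\to0$. For every $\varepsilon$ we can now apply Lemma 2 from a sufficiently large index. This gives $P_k/\ell_k\to0$, and hence $\theta_k\to0$. Since $v\ne0$,
$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\theta_k(1+o(1))\to0.$$

(c) Let $\Lambda_j=\frac12\log(1/\omega(t_j))$. This sequence is nondecreasing, and $\ell_{j+1}=\min\{\ell_j+1,\Lambda_{j+1}\}$. Hence
$$\ell_k\ge\min\{k/2,\ \Lambda_{\lceil k/2\rceil}\}. \tag{10}$$
Since $t_j\le2^{-j}t_0$, we get $\ell_k\ge ck/\ln k$ for large $k$, with some $c>0$. Therefore $\sum\nu_k^2<\infty$, and (6) gives $\sum b_k^2<\infty$.

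By (8), $P_k=O(\ell_k^{2\alpha})$. Since $2\alpha<1$, it follows that $\theta_k=O(\ell_k^{-\alpha})$. Then $\ln(1/t_k)\ge c'k\ln k$, and (10) improves to $\ell_k\ge c''k$. This proves (9). ■

We now give conditions at a solution $x^*$ which produce regular rays.

**Assumption B:** There is a positively homogeneous map $H$ such that
$$F(x^*+h)=H(h)+O(\omega(\|h\|)\|h\|)\quad\text{as }h\to0.$$

**Assumption C:** $H(h)\ne0$ for $h\ne0$, and $|H(\Omega-x^*)|>0$.

**Remarks:** (i) The map $H$ is the directional derivative $F'(x^*;\cdot)$, and it is Lipschitz. Every Lipschitz function on $R^n$ which is directionally differentiable at $x^*$ satisfies B for some gauge. The content of B is that such a gauge is given to the algorithm.

(ii) B and C imply $\|F(x)\|\ge c\|x-x^*\|$ near $x^*$, so $x^*$ is isolated.

(iii) Let B hold and let $H$ have a nonsingular derivative $A$ at $v\ne0$. Since $H(tv+d)=tH(v+d/t)$, the triple $(v,H(v),A)$ is a regular ray with
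$$\mu(\tau)=\sup_{0<\|d\|\le\tau}\|H(v+d)-H(v)-Ad\|/\|d\|. \tag{11}$$
The constant $K$ depends only on B and on a bound for $\|v\|$. If $x^*+v\in\operatorname{int}\Omega$, convexity makes the ray feasible for small $\bar\varepsilon$.

**Lemma 4** *Let $\Omega$ have interior points and let $F$ be BD-regular at a solution $x^*$. Suppose that one of the following holds:*

*(a) $F$ satisfies A with a degree greater than one, and all matrices in $\partial F(x^*)$ are nonsingular;*

*(b) near $x^*$, $F$ is a continuous selection of finitely many $C^2$ maps;*

*(c) near $x^*$, $F$ is semialgebraic.*

*Then $F(x^*+h)=H(h)+O(\|h\|^{1+\gamma})$ for some $\gamma\in(0,1]$, with $\gamma=1$ in case (b). Assumption B holds with $\omega_0$, assumption C holds, and $JH$ is nonsingular almost everywhere. In cases (b) and (c), $H$ is $C^2$ outside a closed null set.*

**Proof.** In case (b), every $V\in\partial_BF(y)$ is the Jacobian of a selection function active at $y$. For $y$ near $x^*$ this function is also active at $x^*$, so Taylor's formula gives A with degree 2. In case (c), A holds with a degree greater than one by the theorem of Bolte, Daniilidis and Lewis [1]. Thus A holds in all cases with some degree $1+\gamma$, $\gamma\in(0,1]$.

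For almost every unit vector $h$, $F$ is differentiable at $x^*+th$ for almost every small $t>0$. By A, the function $\psi(t)=F(x^*+th)/t$ has $\psi'(t)=O(t^{\gamma-1})$. Hence $\|\psi(t)-\psi(t')\|\le Ct^\gamma$ for $0<t'<t$. By continuity this holds for all unit $h$, which proves the expansion. BD-regularity and A give $\|F(y)\|\ge c\|y-x^*\|$ near $x^*$, as in [22, Lemma 2]. So $H(h)\ne0$ for $h\ne0$.

In case (a), $F$ is bi-Lipschitz near $x^*$ by Clarke's inverse function theorem [5]. Hence $H$ is bi-Lipschitz.

In case (b), $H$ is a continuous selection of finitely many linear maps whose matrices belong to $\partial_BF(x^*)$ [21, Chapter 4]. It is locally linear outside a finite union of proper subspaces.

In case (c), $H$ is semialgebraic, so it is $C^2$ outside a closed null set. Almost every ray from $x^*$ meets the nondifferentiability set of $F$ in finitely many points near $x^*$. Along such a ray, the bounded semialgebraic function $t\mapsto JF(x^*+th)$ has a limit in $\partial_BF(x^*)$ as $t\to0$. By dominated convergence, this limit is the weak derivative of $H$.

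So $JH$ is nonsingular almost everywhere in each case. The area formula gives $|H(\Omega-x^*)|>0$. ■

The main algorithm starts its runs from points $z_j\in\Omega$ with $F(z_j)\to0$. These may come from any globally convergent procedure, however slow, which is independent of the random choices below. If $\Omega$ is compact, has interior points and contains a solution, one can always take the best of $j$ uniform samples from $\Omega$.

**Algorithm 2. (Inexact Broyden method)**
Fix $\omega$, $\alpha$ and $B_0$. For $j=1,2,\dots$ perform the following steps.

**Step 1.** Obtain $z=z_j$. If $F(z)=0$, stop.

**Step 2.** Draw $p$ uniformly from $\Omega$ and $\xi$ uniformly from $N(0,1)$, independently of each other and of earlier draws. Set $t_0=\min\{1/2,\sqrt{\|F(z)\|}\}$, $t_{-1}=2t_0$ and
$$x_i=z+t_i(p-z)\quad(i=-1,0),\qquad u=F(x_0)/t_0+\sqrt{\omega(t_{-1})}\,\xi.$$

**Step 3.** Run Algorithm 1. If it breaks down, pass to the next $j$.

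**Theorem 5** *Let $\Omega$ be compact with nonempty interior. Assume that (1) has a solution and that every solution satisfies B and C. Let $B_0$ be arbitrary. Then, with probability one, Algorithm 2 either stops at a solution or, after finitely many breakdowns, enters an infinite run which converges Q-superlinearly to a solution.*

*If $JH$ is nonsingular almost everywhere for each solution, then the probability that a run started from $z_j$ breaks down tends to zero. If $\omega=O(\omega_0)$ and each $H$ is $C^2$ outside a closed null set, then the infinite run satisfies (9) with probability one.*

**Proof.** The solutions are isolated, so there are finitely many of them.

*Probability of an infinite run.* Fix a solution $x^*$. By C and the area formula, $H$ has a nonsingular derivative on a subset of $(\operatorname{int}\Omega-x^*)\setminus\{0\}$ of positive measure. By Egorov's theorem, this subset contains a compact set $S$, $|S|>0$, on which $\|JH^{-1}\|$ is bounded and the functions (11) tend to zero uniformly. So the rays $(v,H(v),JH(v))$, $v\in S$, are regular and feasible with common data. The norms $\|B_0-JH(v)\|_F$ are bounded as well.

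Fix $p$ such that $w=p-x^*\in S$ is a density point of $S$, and let $z\to x^*$. Then $\|z-x^*\|=O(t_0^2)$. The doubling property of $\omega$ gives $\delta_0\ge c\sqrt{t_0}$. Hence, for $i=-1,0$,
$$(x_i-x^*)/t_i=w+O(t_0),\qquad F(x_i)/t_i=H(w)+O(t_0+\delta_0^2)=H(w)+o(\delta_0).$$
For $z$ near $x^*$ it follows that $\eta_0\le2\delta_0$, and that $u$ is uniform on a ball of radius $\delta_0$ inside $N(H(w),2\delta_0)$.

Let $A=JH(w)$. For $u'\in N(H(w),2\delta_0)$ and small $\delta_0$, the map
$$d\mapsto d+A^{-1}(u'-H(w+d))$$
sends $N(0,4\beta\delta_0)$ into itself. By Brouwer's theorem,
$$N(H(w),2\delta_0)\subset H(N(w,4\beta\delta_0)).$$
Since $H$ is Lipschitz and $w$ is a density point, $|H(N(w,4\beta\delta_0)\setminus S)|=o(\delta_0^n)$. So, with probability tending to one, $u=H(v)$ for some $v\in S$ with $\|v-w\|\le4\beta\delta_0$. The indices $-1,0$ are close for this ray, and Theorem 3(a) shows that the run is infinite.

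Integrating over $p$, we see that the lower limit of the probability of an infinite run, as $z\to x^*$, is at least $|S|/|\Omega|$. The points $z_j$ approach the finite solution set. Hence this probability is bounded below for large $j$, and almost surely only finitely many breakdowns occur. If $JH$ is nonsingular almost everywhere, then $|S|/|\Omega|$ can be taken arbitrarily close to one.

*Convergence of an infinite run.* For each solution, consider the set on which $H$ is nondifferentiable or has a singular derivative. Its image under $H$ is null, by the area formula. Almost surely, the vector $u$ of every run is nonzero and avoids all these images. Then each set $H^{-1}(u)$ is compact and discrete, hence finite.

Consider an infinite run and put $c_k=(x_{k-1}-x_k)/(t_{k-1}-t_k)$. By (2),
$$\|c_{k+1}-c_k\|=\frac{\|s_k\|}{t_k-t_{k+1}}\le2\ell_k\sqrt{\delta_k}\to0.$$
Thus $c_k=o(k)$ and $\sum\|x_{k+1}-x_k\|<\infty$. Since $F(x_k)/t_k\to u$, the limit $x^*$ of $(x_k)$ is a solution.

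Let $v_k=(x_k-x^*)/t_k$. Then
$$v_k=\sum_{i\ge1}\frac{t_{k+i-1}-t_{k+i}}{t_k}\,c_{k+i}.$$
The weights sum to one, and the $i$-th weight is at most $2^{1-i}$. Therefore $v_k-c_k\to0$, and so $v_{k+1}-v_k\to0$. By B and C, the sequence $(v_k)$ is bounded and $H(v_k)\to u$. As $H^{-1}(u)$ is finite, $v_k$ converges to one of its points $v$.

The ray $(v,u,JH(v))$ is regular and all large indices are close, so Theorem 3(b) applies. Under the last hypothesis of the theorem, $u$ almost surely also avoids the images of the exceptional null sets. Then $\mu(\tau)=O(\tau)$, and Theorem 3(c) applies. ■

The proofs of Lemmas 1 and 2 and of Theorem 3 do not use the dimension. They remain valid in a Hilbert space if $\|\cdot\|_F$ is the Hilbert–Schmidt norm and $\|B_0-A\|_F<\infty$. Step 2 stays solvable because each $B_k$ is Fredholm of index zero. This gives a result in a setting where no difference Jacobian can be formed.

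**Theorem 6** *Let $\Omega=X$ be a separable Hilbert space. Let $F:X\to X$ be a bi-Lipschitz bijection which satisfies B at its zero $x^*$. Suppose that $B_0$ is an invertible bounded operator and that, for some Hilbert–Schmidt operator $T$,*
$$\|F(x)-F(x')-B_0(x-x')\|\le\|T(x-x')\|\qquad(x,x'\in X). \tag{12}$$
*Fix a nondegenerate Gaussian measure on $X$. For almost every $u$ there is $\hat t>0$ such that Algorithm 1 converges Q-superlinearly to $x^*$ whenever $t_0\le\hat t$ and $\|F(x_i)-t_iu\|\le\delta_0t_i$ for $i=-1,0$.*

**Proof.** The map $H$ is bi-Lipschitz and satisfies (12). For any $u$, the points $h_t=(F^{-1}(tu)-x^*)/t$ are bounded, and $H(h_t)\to u$ as $t\to0$ by B. The range of $H$ is closed, so $H$ is onto.

A Lipschitz map of $X$ into itself is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [16]. Let $u\ne0$ be such a point for $H^{-1}$, let $G$ be the derivative there, and put $v=H^{-1}(u)$. The operator $G$ is injective, and (12) gives $\|z-B_0Gz\|\le\|TGz\|$. By the Fredholm alternative, $G$ is invertible. Hence $H$ has the Gâteaux derivative $A=G^{-1}$ at $v$, and $\|(A-B_0)d\|\le\|Td\|$. In particular, $A-B_0$ is Hilbert–Schmidt.

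The maps $\varphi_\tau(d)=(H(v+\tau d)-H(v))/\tau-Ad$ tend to zero pointwise as $\tau\to0$. They satisfy $\|\varphi_\tau(d)-\varphi_\tau(d')\|\le2\|T(d-d')\|$. Since $T$ is compact, the convergence is uniform on the unit ball. So $A$ is a Fréchet derivative, and $(v,u,A)$ is a feasible regular ray.

Finally, $\eta_0=\delta_0$ and $\|d_i\|\le C\|F(x_i)-F(x^*+t_iv)\|=O(\delta_0t_i)$ for $i=-1,0$. Theorem 3 completes the proof. ■

## 3 Multipoint version of the algorithm

If the remainder in B has a known power bound, an order greater than one is possible. We keep the extrapolation (2) and interpolate the last $n$ secant pairs, as in the sequential secant method of Wolfe [25]. Small cyclic offsets in the target residual keep these pairs independent.

Let $\gamma\in(0,1]$ and $a=\gamma/2$. Let $q_n\in(1,2)$ be the unique positive root of
$$(1+a)q=1+aq^{-1}+aq^{-n-1}. \tag{13}$$
Denote by $f_k$ the coordinate vector whose number is congruent to $k$ modulo $n$.

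**Algorithm 3. (Inexact multipoint secant method)**
Let $q\in(1,q_n)$ and $z,p\in\Omega$ be given, with $0<\|F(z)\|<1$. Put $t_0=\sqrt{\|F(z)\|}$. For all integers $k$ define
$$t_k=t_0^{\,q^k},\qquad \delta_k=t_k^a,\qquad \rho_k=\delta_kt_k.$$
The quantities $r_k$, $\sigma_k$, $\bar x_k$, $\bar r_k$ are defined as in Algorithm 1.

**Step 0.** Put $z_j=z+t_j(p-z)$ for $j=-1,0$, and $u=F(z_{-1})/t_{-1}$. Let $J$ be the forward difference matrix of $F$ at $z_{-1}$ with increment $\rho_{-1}$. Set
$$x_j=z_j+\rho_jJ^{-1}f_j\quad(j=-1,0),\qquad (s_i,y_i)=(J^{-1}f_{i-1},f_{i-1})\quad(-n\le i<0).$$
For $k=0,1,\dots$ repeat Steps 1 and 2.

**Step 1.** Let $W_k$ be the matrix with $W_ky_i=s_i$ for $k-n\le i<k$.

**Step 2.** Set $s_k=W_k(\rho_{k+1}f_{k+1}-\bar r_k)$ and $x_{k+1}=\bar x_k+s_k$. Evaluate $F(x_{k+1})$ and set $y_k=r_{k+1}-\bar r_k$.

Consecutive matrices $W_k$ differ by rank at most one. After Step 0, an iteration needs one function value and $O(n^2)$ operations.

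**Theorem 7** *Assume that $F(x^*+h)=H(h)+O(\|h\|^{1+\gamma})$, where $H$ is positively homogeneous and vanishes only at $0$. Let $p\in\operatorname{int}\Omega$, $p\ne x^*$, be such that $H$ is $C^2$ near $w=p-x^*$ and $JH(w)$ is nonsingular. Then, for every $z\in\Omega\setminus\{x^*\}$ sufficiently close to $x^*$, Algorithm 3 is well defined, evaluates $F$ only in $\Omega$, and converges to $x^*$ with*
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^q.$$

**Proof.** All estimates are uniform in $k$, and $o(1)$ refers to $t_0\to0$. We have $\|z-x^*\|=O(t_0^2)$ and $u=H(w)+O(\delta_{-1}^2)$. By the inverse function theorem, $u=H(v)$ with $v=w+O(\delta_{-1}^2)$. Let $A=JH(v)$ and define $d_k,e_k$ as in section 2.

For small $t$ and small $\|d\|/t$, the point $x^*+tv+d$ is feasible and
$$F(x^*+tv+d)=tu+Ad+O(\|d\|^2/t+t^{1+\gamma}).$$
In particular, $d_j=O(\rho_j)$ implies $x_j\in\Omega$ and $e_j=O(\delta_j\rho_j)$. Since $q<2$,
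$$z_j-x^*-t_jv=O(\delta_{-1}^2t_j)=o(\rho_j)\qquad(j=-1,0).$$
So the difference points are feasible and $J=A+O(\delta_{-1})$.

We prove by induction that, for a suitable constant $C_0$,
$$\|Ad_j-\rho_jf_j\|\le\frac{\rho_j}{8n}, \tag{14}$$
$$\Big\|\frac{y_i}{\|y_i\|}-f_{i-1}\Big\|\le\frac1{2n},\qquad \|y_i-As_i\|\le C_0\delta_{i-1}\|y_i\|. \tag{15}$$
The estimates above give these inequalities for $j=-1,0$ and $-n\le i<0$. Assume them for $j\le k$ and $i<k$.

The matrix with columns $y_i/\|y_i\|$, $k-n\le i<k$, lies within distance $1/2$ of a permutation matrix. Hence $W_k$ exists and
$$\|AW_k-I\|\le2\sqrt n\,C_0\delta_{k-n-1}.$$
Let $\pi_k=\sigma_k\rho_{k-1}$. This number lies between $\delta_{k-1}t_k/2$ and $2\delta_{k-1}t_k$. Thus $\rho_k$ and $\rho_{k+1}$ are $o(\pi_k)$, while $\bar r_k=O(\pi_k)$ and $\bar e_k=O(\delta_{k-1}\pi_k)$. By (5),
$$Ad_{k+1}-\rho_{k+1}f_{k+1}=(AW_k-I)(\rho_{k+1}f_{k+1}-\bar r_k)-\bar e_k=O\big((1+C_0)\delta_{k-n-1}\delta_{k-1}t_k\big).$$
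Moreover,
$$\frac{\delta_{k-n-1}\delta_{k-1}t_k}{\rho_{k+1}}=t_k^{\,1+aq^{-1}+aq^{-n-1}-(1+a)q}.$$
The exponent is positive because $q<q_n$. So (14) holds for $j=k+1$ if $t_0$ is small.

Next, $y_k=\sigma_kAd_{k-1}+o(\pi_k)$. Hence $\|y_k/\pi_k-f_{k-1}\|\le1/(4n)$, which gives the first inequality in (15) for $i=k$. Also
$$y_k-As_k=e_{k+1}-\bar e_k=O(\delta_{k-1}\pi_k),$$
with a constant independent of $C_0$. Choosing first $C_0$ large and then $t_0$ small completes the induction.

By (14), $x_k-x^*=t_k(v+O(\delta_k))$. The assertion follows from $t_{k+1}=t_k^q$. ■

**Remark:** In cases (b) and (c) of Lemma 4, almost every $p\in\Omega$ is admissible. By (13), the product $(q_n-1)q_n^{n+1}$ stays between two positive constants which depend only on $\gamma$. Hence
$$q_n=1+(1+o(1))\frac{\ln n}{n}\qquad(n\to\infty).$$
For smooth equations and points in general position, the classical R-order of the sequential secant method is the positive root of $q^{n+1}=q^n+1$ [15]. It has the same asymptotics. A quadratic method which spends $n+1$ function values on each step has only the order $2^{1/(n+1)}$ per function value.

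## 4 Examples

**Example 1.** Let $F(x)=x-x^2$ for $x\ge0$ and $F(x)=2x+x^2$ for $x\le0$, with $\Omega=[-1/4,1/4]$. Lemma 4(b) applies, so Theorems 5 and 7 hold.

The classical Broyden method is here the secant method. Two positive iterates give
$$x_{k+1}=-\frac{x_kx_{k-1}}{1-x_k-x_{k-1}}<0,$$
and two negative iterates give $x_{k+1}=x_kx_{k-1}/(2+x_k+x_{k-1})>0$. So a nonterminating sequence tending to $0$ changes sign infinitely often. Suppose that $x_k/x_{k-1}\to0$. After a sign change, the secant slope is then close to the derivative on the wrong side of $0$, and $x_{k+1}/x_k$ is close to $-1$ or $1/2$. This is a contradiction, so such a sequence is never Q-superlinear.

**Example 2.** The first test problem of [22] has $F^i=c_1g_i$ where $g_i\ge0$ and $F^i=c_2g_i$ where $g_i\le0$, with
$$g_i(x)=\sum_{j=1}^i\big\{\sin(x_j-1)-(j-1)[1-\cos(x_j-1)]\big\},\qquad \Omega=[-100,100]^n.$$
At every zero of $g$, the Jacobian of $g$ is triangular with diagonal entries $\pm1$. So Lemma 4(b) applies whenever $c_1c_2\ne0$. For $c_1=-c_2$ the function $F$ is nondifferentiable at every solution, it is not locally injective there, and $0\in\partial F(x^*)$. Theorems 5 and 7 still hold.

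The last example is a scalar family of the same type. It shows that the gauge cannot be dispensed with. By a *method with one function value per iteration* we mean any rule which determines $x_k\in\Omega$ as a Borel function of a random seed and of $F(x_0),\dots,F(x_{k-1})$. Its memory and arithmetic work are unrestricted. A sequence which is eventually equal to $x^*$ counts as Q-superlinear.

**Theorem 8** *Let $\Omega=[-1,1]$. Consider the functions $F=|g|$, where $g\in C^1(R)$, $|g'-1|\le1/10$ and the zero of $g$ lies in $(-1,1)$. No method with one function value per iteration converges Q-superlinearly with probability one for every such $F$.*

These functions are semismooth and BD-regular, and they satisfy A and C. Each of them satisfies B for some gauge.

**Proof.** Suppose that such a method exists. We construct a random function of the class on which it fails with positive probability. By Fubini's theorem, this is a contradiction.

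Let $\varphi\in C^1(R)$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$ and satisfy $|\varphi'|\le2$. Put $\varepsilon_j=2^{-j}/100$, $R_0=1$, $z_0=0$ and $g_0(x)=x$. For $j\ge1$ let
$$b_j=S_jU_j\varepsilon_jR_j,\qquad z_j=z_{j-1}+b_j,\qquad g_j(x)=g_{j-1}(x)-b_j\varphi\Big(\frac{x-z_{j-1}}{R_j}\Big).$$
Here $S_j$ is a uniform random sign, $U_j$ is uniform on $[1,2]$, and $R_j$ is uniform on $\{2^{-i}:N_j<i\le2N_j\}$. All these variables are independent of each other and of the seed. The integers $N_j$ are chosen successively, and so large that always $R_j\le\varepsilon_{j-1}^2R_{j-1}$.

By induction, $g_j(x)=x-z_j$ for $|x-z_{j-1}|\le R_j$. Stage $j$ changes the derivative by at most $4\varepsilon_j$. So all the $g_j$, and their limit $g$, are admissible, and the zero of $g$ is $x^*=\lim z_j$. The point $x^*$ and the support of $g-g_j$ lie within distance $3\varepsilon_j^2R_j$ of $z_j$.

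We impose one more condition on $N_j$. Run the method on $|g_{j-1}|$. Almost surely the distances $|x_k-z_{j-1}|$ tend to zero Q-superlinearly, so only $o(N)$ of them exceed $\varepsilon_j^22^{-2N}$. Each distance belongs to $(\varepsilon_j^22^{-i},2^{1-i}]$ for a number of indices $i$ which is bounded in terms of $\varepsilon_j$. Let $\kappa$ be the first index with $|x_\kappa-z_{j-1}|\le2R_j$. By dominated convergence, we can choose $N_j$ so that, with probability at least $0.99$,
$$|x_\kappa-z_{j-1}|\le\varepsilon_j^2R_j. \tag{16}$$

Condition on the seed, on the earlier stages and on $R_j$, and assume (16). The run on $F=|g|$ has the same points $x_0,\dots,x_\kappa$, and
$$F(x_\kappa)=\varepsilon_jR_j(U_j-S_jh),\qquad h=\frac{x_\kappa-z_{j-1}}{\varepsilon_jR_j},\quad |h|\le\varepsilon_j.$$
The laws of $U_j-h$ and $U_j+h$ have total variation distance $2|h|$. The point $x_{\kappa+1}$ is a function of $F(x_\kappa)$. Hence $S_j(x_{\kappa+1}-z_{j-1})\le0$ with conditional probability at least $1/2-\varepsilon_j$. In this case
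$$0<|x_\kappa-x^*|\le1.04|b_j|,\qquad |x_{\kappa+1}-x^*|\ge0.97|b_j|.$$

So, with probability at least $1/4$, some index $k$ satisfies $0<|x_k-x^*|\le2^{-j}$ and $|x_{k+1}-x^*|>|x_k-x^*|/2$. These events decrease with $j$. Their intersection has probability at least $1/4$, and on it the convergence is not Q-superlinear. ■

## 5 Conclusions

A secant method with one function value per iteration can converge Q-superlinearly at a solution where the function is not differentiable. Under assumptions B and C, it is enough to let the inexactness steer the iterates along a regular ray. The gauge in B may be arbitrarily slow, and Theorem 8 shows that it cannot be omitted. For BD-regular piecewise $C^2$ or semialgebraic equations, the local multipoint version has, for large $n$, the same asymptotic order as the smooth sequential secant method.

The rates are asymptotic. We give no bound on the cost of the global phase, and we have not tested the algorithms numerically. We also do not claim that BD-regularity implies assumption C outside the cases of Lemma 4.

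## References

[1] Bolte, J., Daniilidis, A., Lewis, A., 2009, Tame functions are semismooth. *Math. Program.*, **117**, 5-19.

[2] Broyden, C.G., 1965, A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, **19**, 577-593.

[3] Broyden, C.G., Dennis, J.E., Moré, J.J., 1973, On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, **12**, 223-245.

[4] Burke, J.V., Lewis, A.S., Overton, M.L., 2005, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, **15**, 751-779.

[5] Clarke, F.H., 1990, *Optimization and Nonsmooth Analysis* (Philadelphia: SIAM).

[6] Dembo, R.S., Eisenstat, S.C., Steihaug, T., 1982, Inexact Newton methods. *SIAM J. Numer. Anal.*, **19**, 400-408.

[7] Georg, K., 1981, On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations. *SIAM J. Sci. Stat. Comput.*, **2**, 35-50.

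[8] Goodwin, G.C., Ramadge, P.J., Caines, P.E., 1980, Discrete-time multivariable adaptive control. *IEEE Trans. Automat. Control*, **25**, 449-456.

[9] Griewank, A., 1980, Starlike domains of convergence for Newton's method at singularities. *Numer. Math.*, **35**, 95-111.

[10] Griewank, A., 1986, The "global" convergence of Broyden-like methods with a suitable line search. *J. Austral. Math. Soc. Ser. B*, **28**, 75-92.

[11] Ip, C.M., Kyparisis, J., 1992, Local convergence of quasi-Newton methods for B-differentiable equations. *Math. Program.*, **56**, 71-89.

[12] Lin, D., Ye, H., Zhang, Z., 2021, Explicit superlinear convergence rates of Broyden's method in nonlinear equations. arXiv:2109.01974.

[13] Mannel, F., Rund, A., 2021, A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs. *Optim. Eng.*, **22**, 2087-2125.

[14] Martínez, J.M., Qi, L., 1995, Inexact Newton methods for solving nonsmooth equations. *J. Comput. Appl. Math.*, **60**, 127-145.

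[15] Ortega, J.M., Rheinboldt, W.C., 1970, *Iterative Solution of Nonlinear Equations in Several Variables* (New York: Academic Press).

[16] Phelps, R.R., 1978, Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.*, **77**, 523-531.

[17] Potra, F.A., Qi, L., Sun, D., 1998, Secant methods for semismooth equations. *Numer. Math.*, **80**, 305-324.

[18] Qi, L., 1993, Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.*, **18**, 227-244.

[19] Qi, L., 1997, On superlinear convergence of quasi-Newton methods for nonsmooth equations. *Oper. Res. Lett.*, **20**, 223-228.

[20] Qi, L., Sun, J., 1993, A nonsmooth version of Newton's method. *Math. Program.*, **58**, 353-367.

[21] Scholtes, S., 2012, *Introduction to Piecewise Differentiable Equations* (New York: Springer).

[22] Śmietański, M.J., 2007, Inexact quasi-Newton global convergent method for solving constrained nonsmooth equations. *Int. J. Comput. Math.*, **84**.

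[23] Sun, D., Han, J., 1997, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems. *SIAM J. Optim.*, **7**, 463-480.

[24] Themelis, A., Patrinos, P., 2019, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control*, **64**, 4875-4890.

[25] Wolfe, P., 1959, The secant method for simultaneous nonlinear equations. *Comm. ACM*, **2**(12), 12-13.
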